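# Winner Determination in Discount Auctions: Polynomial at Price Rank Two, NP-hard at Price Rank Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a discount auction, each supplier quotes a price for every item and a non-decreasing percentage discount that depends on the number of items it wins. Finding the cheapest allocation is NP-hard. We classify this problem by the rank of the matrix of quoted prices, assumed finite and positive. For rank at most two, we give an exact polynomial time algorithm for any number of suppliers and any such discount functions. Suppliers who offer no discount need not be counted in the rank. At rank three the problem is strongly NP-hard, even when the quotes for each item are nearly equal and the discounts are arbitrarily small. If quotes may differ by exponentially large factors, rank three is also hard to approximate. With unrestricted discounts no polynomial factor is achievable unless P = NP, and with any fixed discount rate strictly between 0 and 100% there is no polynomial time approximation scheme unless the exponential time hypothesis fails. Such a scheme does exist when both the rank and the ratio between quotes for an item are bounded.

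*Key words:* Discount auctions, winner determination, low rank matrices, dynamic programming, transportation problem, computational complexity.

## 1. Introduction

A company that buys many different items has two ways to save money. It can buy each item where it is cheapest, or it can concentrate its orders to earn quantity discounts. Procurement auctions with discounts leave this trade-off to the buyer, who must solve a *winner determination problem* (WDP).

Kameshwaran, Benyoucef and Xie [13] studied *discount auctions*, in which the discount is a percentage determined by the number of items won. They proved the WDP NP-hard, observed that it becomes a transportation problem once the number of items won by each supplier is fixed, and designed branch-and-cut algorithms to exploit the structure of the bids. Goossens et al. [9] studied the closely related total quantity discount problem and showed that it has no constant factor approximation unless P = NP.

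These hardness results treat the quotes as unrelated numbers. Quotes can instead arise from a few common inputs. If item $m$ needs $q_{mt}$ units of input $t$, and supplier $j$ charges $a_{jt}$ per unit, the quote is $\sum_t a_{jt}q_{mt}$. With two inputs, such as material and labor, the price matrix has rank at most two, however many items and suppliers there are. We ask how far such structure helps the buyer, and obtain the following answers. The *spread* is the largest ratio between two discounting suppliers' quotes for one item.

- **Rank at most two.** The WDP is solvable exactly in polynomial time, for arbitrary non-decreasing discount functions (Theorem 1).
- **Rank three, exact solution.** The WDP is strongly NP-hard, even with spread close to one and discounts close to zero (Theorem 2).
- **Rank three, unbounded spread.** With discounts close to 100%, even an exponential approximation factor is NP-hard to achieve (Theorem 3). For each fixed discount rate in $(0,1)$, the exponential time hypothesis rules out a polynomial time approximation scheme (Theorem 4).
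- **Bounded rank and bounded spread.** There is a polynomial time approximation scheme (Theorem 5).

Thus, unless P = NP, the instances of rank at most $r$ are solvable in polynomial time exactly when $r\le2$.

Classification by rank was used for makespan scheduling by Bhaskara et al. [3], and Chen, Ye and Zhang [5] proved that problem APX-hard at rank three. We borrow from this work the use of exponentially scaled vectors and of one large item pinned to each supplier. In vector partitioning, Chakravarty, Orlin and Rothblum [4] solve two-attribute problems whose optimal parts are consecutive in a ratio order. Discount auctions lack that property. Hwang, Onn and Rothblum [10] allow constraints on the sizes of the parts, but their algorithm is polynomial only for a fixed number of parts. We are not aware of an earlier polynomial algorithm for rank two with an unbounded number of suppliers.

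Our algorithm uses two known ideas. Optimal partitions with prescribed sizes are separated by convex cells, which form a power diagram [1,2], and triangulations of a polygon can be optimized by dynamic programming [14]. Monotone discounts connect the two. They force the winning price vectors into convex position, and the diagram can then be cut recursively into wedges with short descriptions.

Section 2 sets up the model. Section 3 derives the structure of optimal solutions at rank two, and Section 4 turns it into an algorithm. The hardness results are in Section 5 and the approximation scheme is in Section 6. Section 7 discusses what remains open.

## 2. Discount auctions

### 2.1. Model and price rank

There are $M$ items, indexed by $m$, and $N$ suppliers, indexed by $j$. Supplier $j$ quotes finite prices $Q_j^m>0$ and discounts $0\le\theta_j^1\le\dots\le\theta_j^M\le1$. All data are rational. If $j$ wins $i$ items, the *effective cost* of item $m$ among them is

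$$p_j^{im}=(1-\theta_j^i)\,Q_j^m .$$

An *allocation* gives each item to exactly one supplier. The WDP asks for an allocation of minimum total cost, denoted OPT.

Supplier $j$ is *discounting* if $\theta_j^M>0$. The *price rank* is the rank of the matrix $(Q_j^m)$ restricted to the discounting suppliers. The other suppliers form the *spot market*. We write $\pi^m$ for their lowest quote for $m$, with $\pi^m=\infty$ if there are none. A discount function has a *single step* if it is zero below a threshold and equals a constant rate from the threshold on.

### 2.2. Two examples

Two natural approaches already fail at rank two.

The linear relaxation with cuts in [13] minimizes $\sum p_j^{im}w_j^{im}$ subject to

$$\sum_i v_j^i\le1,\qquad \sum_m w_j^{im}=i\,v_j^i,\qquad \sum_{j,i}w_j^{im}=1,\qquad 0\le w_j^{im}\le v_j^i .$$

Let three suppliers quote $(41,37,33)$, $(44,36,28)$ and $(49,37,25)$, each with a 50% discount for two or more items. The rank is two and $\mathrm{OPT}=54$. Giving the suppliers the pairs $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$, each with weight $1/2$, costs $53$. So the relaxation is not exact.

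Next, let two suppliers quote $(50,40,3)$ and $(100,20,1)$, each with a 20% discount for two or more items. The items are sorted by $Q_1^m/Q_2^m$, yet the unique optimum gives items 1 and 3 to the first supplier and item 2 to the second. A cheap item is bought at a higher price to reach a threshold, so optimal bundles need not be consecutive.

### 2.3. Tiers and plans

A *tier* is a pair $o=(j,i)$, where $j$ is discounting and either $i=1$ or $\theta_j^i>\theta_j^{i-1}$. It has *quota* $\tau_o=i$ and prices $p_o^m=p_j^{im}$. Let $T\le NM$ be the number of tiers. We assume $T\geq 1$.

A *plan* consists of a list of *lots*, each labelled with a tier, and an assignment of every item to a lot or to the spot market. Each lot must receive at least its quota of items. Item $m$ costs $p_o^m$ in a lot of tier $o$ and $\pi^m$ on the spot market. Several lots may belong to the same supplier, or even to the same tier.

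**Lemma 1.** *The minimum cost of a plan is OPT. Any plan can be converted in polynomial time into an allocation of no greater cost.*

PROOF. Given an allocation, create one lot for each discounting winner, using its highest tier whose quota is met, and buy the other items on the spot market. The cost does not increase. Given a plan, give each supplier the union of its lots, and give each spot item to a cheapest non-discounting supplier. Since discounts are non-decreasing, no item becomes more expensive. ∎

An algorithm that builds plans therefore need not remember which suppliers it has used.

## 3. Structure of optimal plans at rank two

### 3.1. Coordinates and tie breaking

Suppose the price rank is at most two. Choose discounting suppliers $j_1,j_2$, possibly equal, whose rows span the rows of all discounting suppliers. Put $q_m=(Q_{j_1}^m,Q_{j_2}^m)$. Linear algebra gives a rational vector $b_o$ for each tier such that

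$$p_o^m=\langle b_o,q_m\rangle . \tag{1}$$

After scaling, all $b_o$, $q_m$ and finite $\pi^m$ are integral.

Let the integer $U\ge1$ bound the absolute values of the coordinates of all $b_o$, and put $\eta=1/(4U+2)$. Replace $q_m$ by $q_m+(\eta^{2m-1},\eta^{2m})$ and redefine the tier prices by (1). The numbers still have polynomial length. The cost of each plan changes by at most $U\eta/(1-\eta)<1/4$, so an optimal plan for the new prices is optimal for the old ones. We also gain the following property.

**(G)** *If one or more items are moved, each from its lot to a lot with a different vector $b$, then the total cost changes.*

Indeed, the change is a non-zero polynomial in $\eta$ with integer coefficients. Apart from the constant term, these have absolute value at most $2U$. Since $2U\eta/(1-\eta)<1$, the lowest non-zero term outweighs all later terms together.

We use the perturbed data in Sections 3 and 4, and identify item $m$ with the point $q_m$ of the open positive quadrant.

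### 3.2. Anchors and transportation prices

Fix an optimal plan with as few lots as possible, and suppose it has $K\ge2$ lots. Write $b_s$ and $\tau_s$ for the vector and quota of lot $s$.

**Lemma 2.** *The lots can be numbered $1,\dots,K$ so that the following hold.*

(a) *There are items $g_1,\dots,g_K$, with strictly increasing polar angles, such that $\langle b_s,g_s\rangle<\langle b_t,g_s\rangle$ whenever $t\ne s$.*

(b) *There are numbers $\lambda_1,\dots,\lambda_K$ such that the functions $\ell_s(x)=\langle b_s,x\rangle-\lambda_s$ satisfy $\ell_s(x)<\ell_t(x)$ for every item $x$ of lot $s$ and every $t\ne s$.*

PROOF. (a) Suppose each item of lot $s$ is at least as cheap in some other lot. Move the items to those lots and delete $s$. All remaining quotas are met and the cost does not increase, contradicting the choice of the plan. So lot $s$ contains an item $g_s$ for which it is strictly the cheapest lot. Two items with the same polar angle have the same cheapest lots, so the angles are distinct. Number the lots by these angles. Note that the vectors $b_s$ are distinct.

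(b) In the complete digraph on the lots, give arc $(s,t)$ the length

$$d_{st}=\min\{\langle b_t-b_s,x\rangle : x\text{ is an item of lot }s\}.$$

Moving a minimizing item along each arc of a simple cycle preserves all lot sizes and changes the cost by the length of the cycle. This length is non-negative by optimality and non-zero by (G). Hence the lengths $d_{st}-\epsilon$ have no negative cycle for small $\epsilon>0$. Shortest path distances give numbers with $\lambda_t-\lambda_s\le d_{st}-\epsilon$, which proves (b). ∎

We call $g_s$ the *anchor* of lot $s$. Part (b) is the power diagram property [1]. Part (a) says that the vectors $b_s$ are in convex position.

### 3.3. Decomposition into wedges

Call a point $v\in\mathbb R^2$ *tight for* $s$ if $\ell_s(v)=\min_u\ell_u(v)$. For $s<t$, define the *wedge*

$$C_{st}(v)=\{v+\alpha g_s+\beta g_t:\ \alpha>0,\ \beta\ge0\}.$$

It consists of the points $x\ne v$ for which the polar angle of $x-v$ lies in $[\arg g_s,\arg g_t)$. Consequently,

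$$C_{st}(v)=C_{su}(v)\sqcup C_{ut}(v)\qquad(s<u<t). \tag{2}$$

Relative to $s<t$, call lot $u$ *inner* if $s<u<t$, and *outer* if $u<s$ or $u>t$.

**Lemma 3.** *Some point is tight for both $1$ and $K$. Moreover, if $s<t$ and $v$ is tight for both $s$ and $t$, then:*

(i) *$C_{st}(v)$ contains no item of an outer lot;*

(ii) *$C_{st}(v)$ contains every item of every inner lot;*

(iii) *if $t>s+1$, there are an inner lot $u$ and a point $v'$, tight for $s$, $u$ and $t$, such that $v'-v$ is a non-negative combination of $g_s$ and $g_t$.*

PROOF. Of any three anchors, the middle one is a positive combination of the other two.

(i) Let $u<s$. The linear function $\langle b_u-b_s,\cdot\rangle$ is negative at $g_u$ and positive at $g_s$, so it is positive at $g_t$. Since $\ell_u(v)\ge\ell_s(v)$, we obtain

$$\ell_u(x)\ge\ell_s(x)\quad\text{for all }x=v+\alpha g_s+\beta g_t\text{ with }\alpha,\beta\ge0. \tag{3}$$

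By Lemma 2(b), no such $x$ is an item of lot $u$. For $u>t$, the same argument gives (3) with $\ell_t$ in place of $\ell_s$.

(ii) Let $u$ be inner. Rescale $g_s$ and $g_t$ by positive factors so that $g_u=g_s+g_t$. Put

$$\varphi(y)=\langle b_u-b_s,y\rangle,\qquad \psi(y)=\langle b_u-b_t,y\rangle .$$

Lemma 2(a) gives $\varphi(g_s)>0>\varphi(g_s+g_t)$ and $\psi(g_t)>0>\psi(g_s+g_t)$. Hence there are $c,c'>0$ and $\kappa,\kappa'\in(0,1)$ with

$$\varphi(\alpha g_s+\beta g_t)=c(\kappa\alpha-\beta),\qquad \psi(\alpha g_s+\beta g_t)=c'(\kappa'\beta-\alpha). \tag{4}$$

Let $x=v+\alpha g_s+\beta g_t$ be an item of lot $u$. Lemma 2(b) and the tightness of $v$ give $\varphi(x-v)<0$ and $\psi(x-v)<0$. Thus $\beta>\kappa\alpha$ and $\alpha>\kappa'\beta>\kappa\kappa'\alpha$. It follows that $\alpha>0$ and $\beta>0$.

(iii) The function $\langle b_s-b_t,\cdot\rangle$ is negative at $g_s$ and positive at $g_t$. It therefore vanishes at some positive combination $d$ of them. For each inner $u$, we have $\varphi(d)=\psi(d)$. If this value were non-negative, (4) would give $\beta\le\kappa\alpha\le\kappa\kappa'\beta$ for the coefficients of $d$, which is impossible. So in direction $d$,

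$$\ell_s-\ell_t\text{ is constant, and }\ell_u-\ell_s\text{ has negative slope for every inner }u. \tag{5}$$

Let $v'$ be the first point of the ray $v+\gamma d$, $\gamma\ge0$, at which $\ell_u=\ell_s$ for some inner $u$. By (3) and (5), it is tight for $s$, $u$ and $t$.

Finally, (5) does not depend on $v$. Apply it with $s=1$ and $t=K$, where there are no outer lots. Any point of the line $\ell_1=\ell_K$ that lies far enough in direction $-d$ is tight for $1$ and $K$. ∎

## 4. Dynamic programming algorithm

The numbers $\lambda_s$ depend on the whole plan, so we cannot list the possible tight points in advance. However, the algorithm only needs to know which items lie in a wedge. That is determined by two anchors and two integers.

### 4.1. States

For each item $g$, sort all items $x$ by decreasing $\det(g,x)$, breaking ties by index. Let $H(g,h)$ be the set of the first $h$ items. A *port* is a tuple

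$$P=(o,g,h,n),$$

where $o$ is a tier, $g$ is an item, $0\le h\le M$ and $0\le n\le\tau_o$. It describes a cut through a lot of tier $o$ in direction $g$. The lot is to collect $n$ items on one side of the cut and $\tau_o-n$ on the other.

A *state* is a pair of ports $P=(o,g,h,n)$ and $P'=(o',g',h',n')$ with $\arg g<\arg g'$. Its item set is

$$X(P,P')=H(g,h)\setminus H(g',h').$$

A *partial plan* for the state distributes these items among:

- a left lot of tier $o$, which receives at least $n$ items;
- a right lot of tier $o'$, which receives at least $\tau_{o'}-n'$ items;
- any number of further lots, each of which meets its quota;
- the spot market.

### 4.2. Recursion

Define $F(P,P')$ as the least value offered by the following rules, or $\infty$ if none applies.

**Empty.** If $X(P,P')=\emptyset$, $n=0$ and $n'=\tau_{o'}$, offer $0$.

**Peel.** Decrease $h$ by one or increase $h'$ by one, staying within $\{0,\dots,M\}$. The item set loses at most one item. If it loses none, offer the value of the new state. If it loses item $m$, offer each of:

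1. $\pi^m$ plus the value of the new state;
2. $p_o^m$ plus the value of the new state with $n$ replaced by $\max(n-1,0)$;
3. $p_{o'}^m$ plus the value of the new state with $n'$ replaced by $\min(n'+1,\tau_{o'})$.

**Split.** For each port $P''$ such that $(P,P'')$ and $(P'',P')$ are states whose item sets partition $X(P,P')$, offer $F(P,P'')+F(P'',P')$.

The recursion is acyclic. Split reduces the angle between $g$ and $g'$, while Peel preserves that angle and reduces $h-h'$.

A *root state* has $h=M$, $n=\tau_o$ and $h'=n'=0$. Its item set contains all items, and its partial plans are plans. The algorithm returns the cheapest of:

1. the plans obtained from root states;
2. the plan with no lots;
3. for each tier $o$, the best plan with a single lot of that tier.

In the last case, the lot takes the $\tau_o$ items with least $p_o^m-\pi^m$, and every other item goes wherever it is cheaper.

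### 4.3. Correctness and running time

**Theorem 1.** *If the price rank is at most two, the WDP can be solved exactly in polynomial time. After the preprocessing of Section 3.1, the algorithm uses $O(T^3M^9)$ arithmetic operations on numbers of polynomial length.*

PROOF. Every finite value $F(P,P')$ is the cost of a partial plan, which can be recovered by backtracking. This is immediate for Empty and Peel. For Split, unite the right lot of the first partial plan with the left lot of the second. Both have tier $o''$, and together they hold at least $(\tau_{o''}-n'')+n''$ items, so the united lot meets its quota. The algorithm therefore returns a plan.

It remains to show that it matches an optimal plan with the fewest lots. This is clear if that plan has at most one lot. Otherwise use the notation of Section 3, and let $o_s$ be the tier of lot $s$. For a point $v$, let $h_s(v)$ be the number of items $x$ with $\det(g_s,x)\ge\det(g_s,v)$. Since $\det(g_s,g_t)>0$ for $s<t$, the items in $C_{st}(v)$ are exactly

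$$H(g_s,h_s(v))\setminus H(g_t,h_t(v)). \tag{6}$$

Call a state $P=(o_s,g_s,h,n)$, $P'=(o_t,g_t,h',n')$ *good* if:

- some point $v$, tight for $s$ and $t$, has $h_s(v)\le h$ and $h_t(v)\ge h'$;
- its item set contains no item of an outer lot;
- its item set contains at least $n$ items of lot $s$ and at least $\tau_t-n'$ items of lot $t$.

We claim that the value of a good state is at most what the optimal plan pays for its item set. We use induction on $t-s$. Whenever we peel an item of lot $s$, of lot $t$ or of the spot market, we send it where the optimal plan does. This preserves the last two conditions.

If $t=s+1$, every item of the state is of one of these three kinds. Peel until $h=0$. The third condition then forces $n=0$ and $n'=\tau_t$, so Empty applies.

If $t>s+1$, take $u$ and $v'$ from Lemma 3(iii). As $v'-v$ is a non-negative combination of $g_s$ and $g_t$, we have $h_s(v')\le h_s(v)$ and $h_t(v')\ge h_t(v)$. Peel until $h=h_s(v')$ and $h'=h_t(v')$. By (6), the remaining items are those of $C_{st}(v')$. By Lemma 3(ii), no item of an inner lot has been peeled.

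Now split at $P''=(o_u,g_u,h_u(v'),n'')$, where $n''$ is the smaller of $\tau_u$ and the number of items of lot $u$ in $C_{ut}(v')$. The split is permitted by (2) and (6). Both new states satisfy the first condition with the point $v'$, and the second by Lemma 3(i).

For the third condition, Lemma 3(i) shows that the remaining items of lot $s$ all lie in $C_{su}(v')$, and those of lot $t$ all lie in $C_{ut}(v')$. By Lemma 3(ii), the two wedges together contain all of lot $u$, so $C_{su}(v')$ contains at least $\tau_u-n''$ of its items. Both states are therefore good, and the claim follows by induction.

By the first assertion of Lemma 3, the root state with tiers $o_1,o_K$ and anchors $g_1,g_K$ is good. Hence the algorithm finds an optimal plan, and Lemma 1 gives an optimal allocation.

There are $O(TM^3)$ ports, and Split examines triples of ports. Its partition test depends only on three pairs $(g,h)$, so all tests can be tabulated in $O(M^7)$ steps. This gives the stated bound. ∎

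### 4.4. Side constraints

**Corollary 1.** *At price rank at most two, the WDP remains solvable in polynomial time with any combination of:*

(a) *a non-negative fixed charge for each discounting winner;*

(b) *an upper bound on the number of discounting winners;*

(c) *a fixed number of additional, designated suppliers with arbitrary discount bids, which are not counted in the price rank.*

PROOF. Enumerate the number of items won by each designated supplier. This fixes its effective costs, its charge and its contribution to the bound. Allow plans to send exactly that many items to it. Let each lot pay its supplier's charge and count towards the bound. Scale all costs to integers before perturbing.

Lemma 1 remains valid because merging lots raises neither the charges nor the count. Lemmas 2 and 3 remain valid because the exchanges used there move items only between lots and never create a lot.

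Peel may now also send an item to a designated supplier. Record in each state the number of items sent to each such supplier and the number of further lots. In Split these counters add, with one extra lot for the middle port. Pay the middle tier's charge in Split and the two end charges at the root. The proof of Theorem 1 applies with polynomially many more states. Plans with at most one lot are found by solving transportation problems. ∎

## 5. Hardness at rank three

All instances in this section have single step discounts. The *exponential time hypothesis* (ETH) implies that 3-SAT formulas with $L$ clauses cannot be decided in time $2^{o(L)}$ [11].

### 5.1. Nearly equal prices

**Theorem 2.** *For every fixed $\delta\in(0,1]$, the WDP is strongly NP-hard for price rank at most three, spread at most $1+\delta$ and discounts at most $\delta$. Under ETH, these instances cannot be solved in time $2^{o(M+N)}$.*

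PROOF. We reduce from the following problem, to which 3-SAT reduces with a linear increase in size [8,18].

**Definition 1.** [1in3]
INSTANCE: A collection of clauses, each consisting of three unnegated variables.
QUESTION: Is there a truth assignment with exactly one true entry in each clause?

Form a multigraph whose vertices $1,\dots,N$ are the clauses and the variables occurring in them. It has one edge for each occurrence and one loop at each clause, $E$ edges in all. Let $\tau_y$ be the number of occurrences if $y$ is a variable, and $3$ if $y$ is a clause.

The answer is yes exactly when each edge can be given to one of its ends so that every vertex $y$ receives $0$ or $\tau_y$ edges. Indeed, a clause must receive its loop and hence exactly two of its other three edges. The true variables are those that receive all their edges.

Create a supplier for each vertex $y$, an *anchor* item for each vertex $s$, and a *filler* item for each edge $st$, where $s=t$ for a loop. Put

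$$\Lambda=N^4+1,\qquad B=\lceil100N^4/\delta\rceil,\qquad A=30E^2N^2\Lambda .$$

The prices are

$$Q_y^{s}=A(B+y^2)-2Asy=A\big(B-s^2+(y-s)^2\big),$$

$$\begin{aligned}Q_y^{st}&=(s^2+4st+t^2)(B+y^2)-2st(s+t)y-2(s+t)y^3\\&=k_{st}-y^4+(y-s)^2(y-t)^2,\end{aligned}$$

where $k_{st}=B(s^2+4st+t^2)-s^2t^2$. The quartic here is the classical one which shows that cyclic polytopes are neighborly [7]. Each column is a linear combination of $B+y^2$, $y$ and $y^3$, so the rank is at most three. The prices are positive, and the spread is at most $(B+N^4)/(B-2N^4)\le1+\delta$.

Supplier $y$ has threshold $\tau_y+1$ and rate

$$\frac{\tau_y(\Lambda-y^4)}{A(B-y^2)}\ \le\ \frac{2E\Lambda}{AB}\ \le\ \delta .$$

A filler costs at most $7N^2B$ and an anchor at most $2AB$. So in any allocation, the total discount on fillers is some $e\in[0,1/2)$, and the total discount on anchors is at most $4NE\Lambda$. Together these are less than $A$. Buying anchor $s$ from a supplier other than $s$ raises its undiscounted price by at least $A$. Hence an optimal allocation gives every anchor to its own supplier.

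Consider any allocation with this property. Let $n_y$ be the number of fillers won by $y$, and let $O=\{y:n_y\ge\tau_y\}$. Let $D$ be the sum of $(y-s)^2(y-t)^2$ over all fillers $st$, where $y$ is the filler's winner. Put $C_0=\sum_sA(B-s^2)+\sum_{st}k_{st}$. The cost is

$$C_0+D-\sum_yn_yy^4-\sum_{y\in O}\tau_y(\Lambda-y^4)-e .$$

The number $u=E-\sum_{y\in O}\tau_y$ is a non-negative integer, and

$$0\le\sum_yn_yy^4-\sum_{y\in O}\tau_yy^4\le uN^4 .$$

Therefore

$$\text{cost}\ \ge\ C_0-\Lambda E+D+u-e,\qquad\text{with equality if }u=0. \tag{7}$$

(⇒) A yes instance gives an allocation with $D=u=0$. By (7), $\mathrm{OPT}\le C_0-\Lambda E$.

(⇐) If $\mathrm{OPT}\le C_0-\Lambda E+1/2$, then (7) forces the integers $D$ and $u$ to vanish. Every filler goes to an end of its edge, and every supplier $y$ receives $0$ or $\tau_y$ fillers. So the instance is a yes instance.

All numerators and denominators are polynomially bounded, and $M+N$ is linear in the number of clauses. Both assertions follow. ∎

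### 5.2. Unrestricted discounts

The next two reductions use prices of the kind found in [3,5]. Give each supplier a vector $\mu_j\in\mathbb Z^3$, and each item a vector $\nu_m\in\mathbb Z^3$ and a weight $\omega_m>0$. For a large integer $Z$, put

$$Q_j^m=\omega_m\sum_{t=1}^3Z^{\mu_{jt}-\nu_{mt}}. \tag{8}$$

This matrix has rank at most three. Call $m$ *available* from $j$ if $\mu_j\le\nu_m$ in all three coordinates. An available item is quoted at most $3\omega_m$, and an unavailable one at least $Z\omega_m$.

**Theorem 3.** *For every fixed positive integer $c$, it is NP-hard to approximate the WDP within a factor $2^{(M+N)^c}$ at price rank at most three, when the spread is unrestricted and the discount rates may be any numbers in $[0,1)$.*

PROOF. We reduce from 3-SAT with a planar variable–clause incidence graph, which is NP-complete [15]. Subdivide each edge representing a negated occurrence, and attach a pendant vertex to each clause. The threshold of a variable is its degree. Every other vertex has threshold two. Call an assignment of the edges to their ends *valid* if every vertex receives either no edges or at least its threshold.

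A valid assignment exists exactly when the formula is satisfiable. To see this, call a variable true if it receives no edges, and false if it receives all of them. A subdivision vertex must receive both of its edges or neither. Hence a clause receives an edge from an occurrence exactly when that literal is true. It must also receive its pendant edge, so it needs at least one true literal.

By Schnyder's theorem [19], the vertices of a planar graph have three linear orders, computable in polynomial time, with the following property. For each edge $uv$ and each other vertex $w$, one of the orders places $w$ above both $u$ and $v$.

Take the vertices as suppliers and the edges as items. Let $\mu_w\in\{1,\dots,N\}^3$ list the positions of $w$ in the three orders. Let $\nu_{uv}$ be the coordinatewise maximum of $\mu_u$ and $\mu_v$, and let $\omega_{uv}=1$. Under (8), each edge is available exactly from its ends, and every price is at least $Z^{-N}$. Each supplier offers the rate $1-Z^{-N-1}$ at its threshold.

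A valid assignment costs at most $3MZ^{-N-1}$. Any other allocation buys an unavailable item or an undiscounted item, and so costs at least $Z^{-N}$. Take $Z=3M\cdot2^{(M+N)^c}+1$. All numbers have polynomial length. ∎

### 5.3. A fixed discount rate

Theorem 3 uses discounts close to 100%. A fixed rate such as 5% requires a different construction. We encode a non-planar graph and allow its edges to interfere with each other. Thresholds of different magnitudes limit what the buyer can gain from this interference.

**Theorem 4.** *Assume ETH. For every rational $\theta\in(0,1)$, there is an $\epsilon>0$ such that the WDP has no polynomial time $(1+\epsilon)$-approximation on instances of price rank at most three and unrestricted spread in which every supplier offers a single step of rate $\theta$.*

PROOF. We use Dinur's quasi-linear PCP theorem [6], followed by the linear size reduction to bounded degree independent set [16]. Together they give constants $\Delta$ and $\epsilon_0>0$ and a polynomial time reduction with the following property. A 3-SAT formula with $L$ clauses is mapped to an integer $k$ and a graph $G$ with $n\le L(\log L)^{O(1)}$ vertices and maximum degree at most $\Delta$. The independence number $\alpha(G)$ is at least $k$ if the formula is satisfiable, and at most $k-\epsilon_0n$ otherwise.

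It therefore suffices to estimate $\alpha(G)$ with error less than $\epsilon_0n/2$ in time $2^{O(\sqrt n)}$. We may assume that $n$ is large and that $G$ has no isolated vertices.

Let $G$ have vertices $1,\dots,n$ and $E$ edges. Replace each edge $e=uv$, $u<v$, by a path $u,e_u,e_v,v$. The new graph $G'$ satisfies $\alpha(G')=\alpha(G)+E$ [17]. Call $e_ue_v$ a *short* edge, and call $ue_u$ and $ve_v$ *long* edges.

*Suppliers.* There is a supplier for each vertex of $G'$ and for each long edge, so $N=n+4E$. We describe every supplier and item by a segment $[x,x']$ and a height $z$, which stand for the vector $(x,-x',z)$ in (8). An item is then available from a supplier exactly when the supplier's segment contains the item's segment and the supplier's height is at most the item's.

Use positions $1,\dots,2E$ for the original vertices, in increasing order. Vertex $u$ receives consecutive positions, one for each incident long edge, and its segment spans them.

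To the right of these, list the edges $e=uv$ of $G$ in lexicographically non-increasing order of $(\lceil u/\sqrt n\rceil,v)$. Give each three new consecutive positions $x,x+1,x+2$. They represent the edges $ue_u$, $e_ue_v$ and $ve_v$, respectively. The segments of $e_u$ and $e_v$ are $[x,x+1]$ and $[x+1,x+2]$. All vertex suppliers have height zero.

Each long edge $p$ now has two positions $x_p\le2E<x'_p$. Its supplier has segment $[x_p,x'_p]$ and height $z_p=2E+1-x_p$.

*Levels.* For long edges, write $p\prec q$ if $x_p<x_q$ and $x'_p<x'_q$. Every chain of this partial order has at most $2\Delta\lceil\sqrt n\rceil$ elements. Indeed, along a chain the original end vertex is non-decreasing, while the sorting key is non-increasing. The edges of type $ue_u$ in a chain thus share one value of $\lceil u/\sqrt n\rceil$, so there are at most $\Delta\lceil\sqrt n\rceil$ of them. For each of the at most $\lceil\sqrt n\rceil$ values of $\lceil u/\sqrt n\rceil$, the edges of type $ve_v$ share one vertex $v$, so there are at most $\Delta$ of them.

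Let $R=\lceil10\Delta/\epsilon_0\rceil$. Put $K_p=R^{h}$, where $h$ is the size of a longest chain ending at $p$. Then

$$K_p=2^{O(\sqrt n)},\qquad\text{and}\qquad p\prec q\ \Rightarrow\ K_q\ge RK_p. \tag{9}$$

*Items.* There are four kinds. Their availability follows directly from the segments and heights.

1. Each supplier has an anchor with the same segment and height. It is available only from that supplier.
2. Each short edge has one filler at its position, at height zero. It is available only from the two ends of the edge.
3. Each long edge $p$ has a *left block* of $K_p$ fillers at position $x_p$ and height $z_p$. They are available only from $p$ and its left end.
4. Each long edge $p$ has a *right block* of $K_p$ fillers at position $x'_p$ and height $z_p$. They are available only from $p$, its right end, and the long edges $q\succ p$.

Thus $M=2^{O(\sqrt n)}$. The threshold of a vertex supplier is the number of items available from it. The threshold of a long edge $p$ is $K_p+1$.

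Give anchors weight $1/3$ and fillers weight $1/(3M)$. Let $Z$ be the least integer with $(1-\theta)Z/(3M)>N+1$. An allocation using only available items costs at most $N+1$, so every optimal allocation is of this kind. Its anchors each cost one before discount, and its fillers cost at most one in total. If $S$ is the largest number of suppliers that can reach their thresholds simultaneously using available items, then

$$N-\theta S\le\mathrm{OPT}\le N-\theta S+1. \tag{10}$$

*Counting the discounts.* We show that

$$\alpha(G')+2E\ \le\ S\ \le\ \alpha(G')+2E+2E/R. \tag{11}$$

For the lower bound, let the vertices of a maximum independent set take all items available from them. Every long edge takes its block at an end outside this set. Assign the remaining items wherever they are available.

For the upper bound, fix an allocation using only available items. Let $Y$ be the set of vertex suppliers that reach their thresholds. Each holds every item available from it, so no short edge has both ends in $Y$. If $V$ long edges have both ends in $Y$, then $|Y|-V\le\alpha(G')$.

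Suppose one of these $V$ edges, say $q$, reaches its threshold. Its own blocks are taken by its ends, so it holds at least $K_q$ fillers from right blocks of edges $p\prec q$. Give each filler in the right block of $p$ a mass of $1/K_p$. The total mass is $2E$, and by (9) the supplier $q$ holds mass at least $R$. So at most $2E/R$ of the $V$ edges reach their thresholds. The total number of suppliers that do so is at most $|Y|+(2E-V)+2E/R$, which proves (11).

Finally, let $C$ be the cost of a $(1+\epsilon)$-approximate allocation. By (10) and (11), the number $(N-C)/\theta-3E$ differs from $\alpha(G)$ by at most

$$\frac{2E}{R}+\frac{1+\epsilon(N+1)}{\theta}.$$

The first term is at most $\epsilon_0n/10$, and $N\le(1+2\Delta)n$. For a small enough constant $\epsilon$, the error is below $\epsilon_0n/2$. The instance has encoding length $2^{O(\sqrt n)}$ and can be built in that time. A polynomial time approximation would therefore contradict ETH. ∎

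## 6. Approximation for bounded spread

Theorems 3 and 4 use quotes that differ by very large factors. At fixed rank, no such hardness of approximation holds if the spread is bounded.

**Theorem 5.** *For price rank at most $r$, spread at most $W$ and any $\epsilon>0$, an allocation of cost at most $(1+\epsilon)\mathrm{OPT}$ can be found in time $2^{(1+4W^2/\epsilon)^r}$ times a polynomial in the input length.*

PROOF. If some discount equals one, a single supplier provides all items at no cost. Otherwise put $f_o=1-\theta_j^i>0$ for each tier $o=(j,i)$. Let $c^m$ be the lowest quote for $m$ among the discounting suppliers. The vectors $x_o=(p_o^m/c^m)_m$ lie in a subspace of dimension at most $r$, and the coordinates of $x_o$ lie in $[f_o,Wf_o]$.

Consider an optimal plan with the fewest lots. The plan with no lots is checked separately. Let $f$ be the least $f_o$ among the lots; we try all of its at most $T$ possible values. A lot with $f_o>Wf$ could be emptied into a lot attaining $f$ at a saving. So we keep only the tiers with $f\le f_o\le Wf$. Their vectors lie in $[f,W^2f]^M$.

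Choose a maximal set of these vectors with pairwise distances greater than $\epsilon f/2$ in the maximum norm. Balls of radius $\epsilon f/4$ around them are disjoint. Comparing volumes within the subspace shows that there are at most $(1+4W^2/\epsilon)^r$ of them. Group the tiers by a nearest chosen vector. Within a group, coordinates differ by at most $\epsilon f$, so prices differ by a factor of at most $1+\epsilon$.

Represent each group by a tier of least quota. Replace each lot's tier by its representative, and merge lots with the same representative. This gives a plan of cost at most $(1+\epsilon)\mathrm{OPT}$. For each subset of representatives, the best plan with exactly those lots is a transportation problem with lower bounds. Solve all of these and apply Lemma 1 to the cheapest plan. ∎

For $r\ge3$ and fixed $W>1$, the running time cannot be made polynomial in $1/\epsilon$ unless P = NP. The instances of Theorem 2 have polynomially bounded costs and a gap of $1/2$ between yes and no answers.

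## 7. Conclusions

When the quotes of the discounting suppliers are generated by two common inputs, winner determination is solvable in polynomial time, whatever the number of suppliers and the shape of their non-decreasing discounts. This holds even though the strengthened linear relaxation has a gap and optimal bundles need not be consecutive. A third input makes the problem strongly NP-hard.

Three limitations remain. The polynomial in Theorem 1 has high degree, and we make no claim that the algorithm competes with branch-and-cut in practice. Items are listed individually, so the theorem does not cover large multiplicities written in binary. Finally, the reduction in Theorem 4 has subexponential size, and we have proved that theorem only under ETH.
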